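\documentclass[10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tr}{Tr}

\title{On the determinantal structure of martingale-invariant convex pavings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the conditional measures of Lebesgue measure along two pavings of $\R^d$: the paving by the flat pieces of a convex function, and the irreducible paving of a pair $\alpha\leq_c\beta$ with finite first moments (after discarding an $\alpha$-null set of components). On almost every cell of dimension $k$, the conditional density is the determinant of an affine family of positive definite symmetric matrices of size $d-k$. Every such determinant occurs. The proof also shows that the mixed Monge-Amp\`ere measures of differentiable convex functions are pointwise mixed discriminants, singular parts included.
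\end{abstract}
\maketitle

\section{Introduction}
The quadratic barycentric cost between two probability measures $\mu,\nu$ on $\R^d$ with finite second moments is
\[
\overline{\mc T}_2(\nu|\mu)=\inf_{X\sim\mu,\,Y\sim\nu}\esp\|\esp(Y|X)-X\|^2 .
\]
An optimal plan consists of a deterministic step followed by a martingale step \cite{GJ}. Gozlan, Le Gouic and Samson \cite{GLS} showed that the martingale step stays in the closures of the cells of a convex dual optimizer $\bar f$. Here the cell $D_f(x)$ of a lower semicontinuous convex function $f$ at $x\in\Dom(f)$ is the projection on $\R^d$ of the relatively open face of the epigraph of $f$ containing $(x,f(x))$. They compare these cells with the irreducible components $I(x)$ of De March and Touzi \cite{DMT}. These are defined for any pair $\alpha\leq_c\beta$ in convex order, and their closures are the smallest closed convex sets confining all martingales from $\alpha$ to $\beta$.

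The purpose of such a paving is to split a transport problem into problems on the cells. For this one must know which measure each cell carries. Masses of individual cells, as in \cite[Proposition 5]{GLS}, do not provide this information, because there may be a continuum of cells of zero volume. In this paper we find exactly which conditional measures are possible.

By a convex paving of a Borel set $U\subset\R^d$ we mean a partition $\{C(x)\}_{x\in U}$ into relatively open convex sets such that $x\mapsto\dist(y,C(x))$ is Borel for every $y$. Lebesgue measure then disintegrates as
\begin{equation}\label{eq:disint}
\mc L^d|_U=\int\sigma_C\,\ud\mathfrak q(C),
\end{equation}
where $\sigma_C$ is a nonzero locally finite measure concentrated on the cell $C$. For $\mathfrak q$ almost every $C$, it is unique up to a constant factor. We call the paving \emph{determinantal} if, for $\mathfrak q$ almost every cell $C$, with $k=\dim C$, there is an affine map $A_C$ from $C$ to the positive definite symmetric matrices of size $d-k$ such that
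\begin{equation}\label{eq:det}
\sigma_C\quad\text{is proportional to}\quad \det A_C(x)\;\mc H^k|_C(\ud x).
\end{equation}
Here $\mc H^k$ is the Hausdorff measure, and a determinant of size $0$ equals $1$.

\begin{theorem}\label{thm:main}\
\begin{enumerate}
\item Let $\alpha\leq_c\beta$ be probability measures on $\R^d$ with finite first moments. There is a Borel union $U$ of irreducible components, with $\alpha(U)=1$, on which the irreducible paving is determinantal.
\item Let $f:\R^d\to\R\cup\{+\infty\}$ be convex and lower semicontinuous. There is a Borel union $U$ of cells, with $\mc L^d(\Dom(f)\setminus U)=0$, on which the paving $D_f$ is determinantal.
\item Conversely, let $1\leq k<d$, let $O\subset\R^k$ be nonempty, open and convex, and let $A$ be an affine map from $O$ to the positive definite symmetric matrices of size $d-k$. There is a paving of $O\times\R^{d-k}$ by graphs of affine maps over $O$ whose conditional measures are $\det A(t)\,\ud t$ in the coordinate $t\in O$. It is the paving of a convex function, and also the irreducible paving of a pair whose first marginal is equivalent to Lebesgue measure on $O\times\R^{d-k}$.
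\end{enumerate}
\end{theorem}

The set $U$ is needed in (i) because the irreducible paving is only defined up to $\alpha$-null sets. If $\alpha$ has a density $a$, its conditional law on almost every component has density proportional to $a\det A_C$. In the barycentric problem, the same holds for an absolutely continuous target $\nu$ and the cells of $\bar f$. Since $\det A_C$ is log-concave, log-concavity passes to the cells in both cases. Formula \eqref{eq:det} is much more restrictive than a concavity property, however. For instance, on every line meeting $C$ in a segment, the density is a polynomial with only real roots. Section \ref{sec:examples} gives polynomials with a concave $(d-k)$-th root that cannot occur.

For a general partition into segments, the conditional measures can be Dirac masses, as shown by the Nikodym-type sets of Larman \cite{Larman} and of Ambrosio, Kirchheim and Pratelli \cite{AKP}. The closest earlier result is due to Caravenna and Daneri \cite{CD}: on the faces of a finite convex function, $\sigma_C$ is equivalent to $\mc H^k|_C$. In martingale transport, the Nikodym obstruction was pointed out by Ghoussoub, Kim and Lim \cite{GKL}. De March \cite[Assumption 2.1(iii)]{DM} assumes absolute continuity on the irreducible components, and notes that it holds for absolutely continuous $\alpha$ when their dimensions lie in $\{0,d-1,d\}$. Theorem \ref{thm:main} gives it in all dimensions, but this is only a short first step of the proof (Lemma \ref{lem:monotone}). The main work is to identify the density.

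Polynomial densities with real roots are known for the transport rays of a $1$-Lipschitz function on $\R^d$, see \cite{Klartag}. There the direction of the rays is countably Lipschitz \cite{CFM}, and the density is a Jacobian. This approach is not available here. The direction of an irreducible component can be an arbitrary bounded Borel function of one coordinate (Section \ref{sec:examples}), so the matrices $A_C$ cannot be obtained by differentiating the paving.

Our argument also has a consequence on the other side of the Legendre transform. Let $\MA(u)$ denote the Monge-Amp\`ere measure of a convex function $u$.

\begin{theorem}\label{thm:MA}
Let $u_1,\ldots,u_N:\R^m\to\R$ be convex, and let $\mc D$ be the set of points where all of them are differentiable. There are Borel maps $A_1,\ldots,A_N$ from $\mc D$ to the positive semidefinite symmetric matrices of size $m$, with $\sum_iA_i=\Id$, such that for all $s\in[0,\infty)^N$
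\[
\MA\Big(\sum_is_iu_i\Big)=\det\Big(\sum_is_iA_i\Big)\,\MA\Big(\sum_iu_i\Big)\qquad\text{on }\mc D.
\]
\end{theorem}

Thus, on $\mc D$, the densities of the mixed Monge-Amp\`ere measures are mixed discriminants. For the absolutely continuous parts this follows from Alexandrov's theorem on second derivatives. The case $N=2$, $u_2=\|\cdot\|^2/2$ is also classical, because the graph of a subdifferential is a Lipschitz manifold, see \cite{Zahle,CH}. To our knowledge the statement is new for the singular parts in general. It is false outside $\mc D$. Corollary \ref{cor:bodies} is its counterpart for the area measures of strictly convex bodies.

Both theorems are proved by blowing up. We zoom in on a typical cell through the sections of a convex potential, however eccentric they become. The limit is a family of convex functions on the whole space whose Monge-Amp\`ere measures are proportional in a strong sense. These functions need not be quadratic, or even differentiable. A Liouville theorem shows nevertheless that their gradients are related by constant matrices, and these matrices give $A_C$.

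Several tools are borrowed. The affine normalization of sections comes from Caffarelli's work \cite{Caf}, and the comparison of sections with Macbeath regions adapts an idea of Ewald, Larman and Rogers \cite{ELR}. The description of irreducible components by sequences of asymptotically affine convex functions appears, in different forms, in \cite{OS,DMT,ST}.

Section \ref{sec:prelim} contains the known facts that we need. The Liouville theorem is proved in Section \ref{sec:liouville}, and the blow-up is carried out in Section \ref{sec:blowup}. In Section \ref{sec:appl} we deduce Theorem \ref{thm:main}(i)--(ii) and Theorem \ref{thm:MA}. Section \ref{sec:examples} proves Theorem \ref{thm:main}(iii) and discusses examples.

\section{Irreducible pavings, sections and Monge-Amp\`ere measures}\label{sec:prelim}
We write $|E|$ for the Lebesgue measure of $E\subset\R^m$, $\mathbf B$ for the closed unit ball, and $\Conv(\R^m)$ for the set of finite convex functions on $\R^m$. We will use several times that a continuous map on a $\sigma$-compact subset of a Euclidean space, with values in a metric space, has a Borel right inverse on its image.

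\subsection*{Irreducible paving and martingale duality.}
Let $\alpha\leq_c\beta$ have finite first moments, and let $\mc M(\alpha,\beta)$ be the set of martingale couplings $\ud\pi=\ud\alpha(x)\ud\pi_x(y)$. By \cite[Theorem 2.1]{DMT}, there are $\hat\pi\in\mc M(\alpha,\beta)$ and a partition of $\R^d$ into relatively open convex sets $I(x)\ni x$ with the following properties.
\begin{itemize}
\item For $\alpha$ almost every $x$, $\overline{I(x)}$ is the closed convex hull of the support of $\hat\pi_x$.
\item For every $\pi\in\mc M(\alpha,\beta)$, one has $\pi_x(\overline{I(x)})=1$ for $\alpha$ almost every $x$.
\item The map $x\mapsto\overline{I(x)}$ is universally measurable. Here the nonempty closed sets carry the Polish topology generated by the functions $\dist(y,\cdot)$.
\end{itemize}
We also need the duality theorem of martingale transport \cite{BHP,Zaev}, as recalled in \cite[Section 1]{GKL}. If $c\geq0$ is upper semicontinuous on $\R^d\times\R^d$ and has at most linear growth, then
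\begin{equation}\label{eq:duality}
\sup_{\pi\in\mc M(\alpha,\beta)}\int c\,\ud\pi=\inf\Big\{\int g\,\ud\beta-\int a\,\ud\alpha\Big\}.
\end{equation}
The infimum is over real-valued Borel functions $a\in L^1(\alpha)$, $g\in L^1(\beta)$ and bounded Borel maps $\gamma$ such that $a(x)+\gamma(x)\cdot(y-x)+c(x,y)\leq g(y)$ for all $x,y$.

\subsection*{Sections.}
For $u\in\Conv(\R^m)$ with Legendre transform $u^*$, and $r\geq0$, set
\[
G_u(p,w)=u(p)+u^*(w)-p\cdot w\geq0,\qquad \partial_ru(p)=\{w:G_u(p,w)\leq r\}.
\]
We call the compact convex sets $\partial_ru(p)$ \emph{sections}; the set $\partial_0u(p)=\partial u(p)$ is the subdifferential. Convexity of $G_u(p,\cdot)$ gives
\begin{equation}\label{eq:dilate}
\partial_{\kappa r}u(p)-w\subset\kappa\,(\partial_ru(p)-w),\qquad w\in\partial u(p),\ \kappa\geq1.
\end{equation}
By \cite[Section 23 and Theorem 16.4]{Roc}, one has
\begin{equation}\label{eq:support}
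\max_{w\in\partial_ru(p)}w\cdot e=\inf_{t>0}\frac{u(p+te)-u(p)+r}{t},
\end{equation}
and, for $u=\sum_is_iu_i$ with $s_i>0$ and $u_i\in\Conv(\R^m)$,
\begin{equation}\label{eq:sum}
G_u(p,w)=\min\Big\{\sum_is_iG_{u_i}(p,w_i):\sum_is_iw_i=w\Big\}.
\end{equation}
We say that $u$ is \emph{nondegenerate} if $\Dom(u^*)$ has nonempty interior. Equivalently, $u$ is not affine on any line. In that case all sections with $r>0$ have nonempty interior.

\subsection*{Monge-Amp\`ere measures.}
Let $\mc L_u$ be the restriction of Lebesgue measure to $\Dom(u^*)$, and let $\Theta(u)$ be its image under $w\mapsto(\nabla u^*(w),w)$. This is one of the Hessian measures of \cite{CH}. It is the only measure concentrated on $\{(p,w):w\in\partial u(p)\}$ whose second marginal is $\mc L_u$. Its first marginal is $\MA(u)$, so that $\MA(u)(E)=|\partial u(E)|$. For smooth $u$, one has $\MA(u)=\det\nabla^2u(p)\,\ud p$. Recall also that $\MA(u+v)\geq\MA(u)$ for $u,v\in\Conv(\R^m)$.

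If $u^n\to u$ locally uniformly in $\Conv(\R^m)$, then $(u^n)^*\to u^*$ locally uniformly in the interior of $\Dom(u^*)$ \cite[Theorems 7.17 and 11.34]{RW}. We include the proof of the following standard consequence.

\begin{lemma}\label{lem:poly}
Let $f,g\in\Conv(\R^m)$, $\chi\in C_c(\R^m)$, and let $\Phi$ be a polynomial on $\R^m$. Then $t\mapsto\int\chi(p)\Phi(w)\,\ud\Theta(f+tg)$ is a polynomial on $[0,\infty)$.
\end{lemma}
\begin{proof}
For smooth $f,g$, the integral equals $\int\chi\,\Phi(\nabla f+t\nabla g)\det(\nabla^2f+t\nabla^2g)\,\ud p$, a polynomial of degree at most $m+\deg\Phi$. By mollification, it remains to check that $\int\chi(\nabla u^*)\Phi\,\ud\mc L_u$ is continuous under locally uniform convergence $u^n\to u$. The integrands are uniformly bounded and vanish outside a fixed ball. They converge almost everywhere in the interior of $\Dom(u^*)$. At a point $w\notin\Dom(u^*)$ they eventually vanish, since otherwise $w\in\partial u(p)$ for some $p$ in the support of $\chi$. Dominated convergence applies.
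\end{proof}

\section{A Liouville theorem for balanced pairs}\label{sec:liouville}
Let $f,g\in\Conv(\R^m)$, with $g$ nondegenerate. We say that $(f,g)$ is a \emph{balanced pair} if there are a Borel measure $\rho$ on
\[
\Gamma=\{(p,a,b):a\in\partial f(p),\ b\in\partial g(p)\}
\]
and numbers $h(t)>0$ such that
\begin{equation}\label{eq:balanced}
\mc L_g=b_\#\rho\qquad\text{and}\qquad\mc L_{f+tg}=h(t)\,(a+tb)_\#\rho\quad\text{for all rational }t>0.
\end{equation}
The part of $\Gamma$ above a compact set of points $p$ is compact, and it has finite mass by the first identity. When $f$ and $g$ are differentiable, \eqref{eq:balanced} just says that $\MA(f+tg)=h(t)\MA(g)$.

\begin{theorem}\label{thm:liouville}
If $(f,g)$ is a balanced pair, there are a matrix $A$ and a vector $c$ such that $\nabla f=A\nabla g+c$ almost everywhere. Moreover $h(t)=\det(A+t\,\Id)$.
\end{theorem}

Note that nothing is assumed on $\MA(g)$, except that it is nonzero. The proof uses two lemmas. The first one turns a comparison of volumes into a comparison of Hessians.

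\begin{lemma}\label{lem:domination}
Let $f,g\in\Conv(\R^m)$, with $f$ nondegenerate. Suppose that $|\partial_r(f+g)(q)|\leq\kappa|\partial_rf(q)|$ for some $\kappa$ and all $q\in\R^m$, $r>0$. Then $f-\eps g$ is convex for some $\eps>0$.
\end{lemma}
\begin{proof}
Set $F=f+g$, and fix $q$ and a unit vector $e$. Let $W_F(r)$ and $W_f(r)$ be the widths of $\partial_rF(q)$ and $\partial_rf(q)$ in the direction $e$. If a convex body has width $W$, and its largest slice orthogonal to $e$ has $(m-1)$-dimensional measure $V$, then its volume lies between $WV/m$ and $WV$. Since $\partial_rF(q)$ contains a translate of $\partial_rf(q)$, the hypothesis gives
\[
W_F(r)\leq m\kappa\,W_f(r).
\]
Write $\Delta_tF=F(q+te)+F(q-te)-2F(q)$. We claim that for all $t,\tau>0$
\[
W_f(r)\leq\frac{\Delta_tf+2r}{t},\qquad W_F(r)\geq\frac{\min(r,\Delta_\tau F/2)}{\tau}.
\]
The first bound is immediate from \eqref{eq:support}. For the second, subtract an affine function so that $F\geq F(q)=0$, and choose the sign of $e$ so that $F(q+\tau e)\geq\Delta_\tau F/2$. Then $0\in\partial_rF(q)$. The quotient in \eqref{eq:support} is at least $r/\tau$ for $t\leq\tau$, and at least $F(q+\tau e)/\tau$ for $t\geq\tau$. This proves the claim.

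Taking $r=\Delta_\tau F/2$, when it is positive, and $t=4m\kappa\tau$, we obtain $\Delta_\tau F\leq\Delta_{4m\kappa\tau}f$ at every point $q$. Divide by $\tau^2$ and let $\tau\to0$. We get $\partial_{ee}F\leq(4m\kappa)^2\partial_{ee}f$ in the sense of distributions, for every $e$. Hence $(4m\kappa)^2f-g$ is convex.
\end{proof}

For a nondegenerate $g\in\Conv(\R^m)$, let $\mc E(g)$ be the space of locally Lipschitz functions $F$ such that $\nabla F=A\nabla g+c$ almost everywhere, for some matrix $A$ and vector $c$. This space is finite dimensional. The pair $(A,c)$ is unique and depends linearly on $F$, because $\nabla g$ does not take almost all its values in a hyperplane.

\begin{lemma}\label{lem:linear}
There is a positive definite symmetric matrix $H$, depending only on $g$, such that the following holds for every $F\in\mc E(g)$ with coefficients $(A,c)$.
\begin{enumerate}
\item The matrix $\widetilde A=H^{-1/2}AH^{1/2}$ is symmetric.
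\item If $F$ is convex, then $\widetilde A\geq0$ and $\MA(F)=\det(A)\MA(g)$.
\item If $F$ is bounded below and $\Tr A=0$, then $A=0$ and $c=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The mollifications of $F$ and $g$ satisfy $\nabla^2F_\eps=A\nabla^2g_\eps$. Put $H=\int_{R\mathbf B}\nabla^2g_1$. For large $R$ this matrix is positive definite: otherwise $g_1$, and hence $g$, would be affine on all lines in some direction. The matrix $AH=\int_{R\mathbf B}\nabla^2F_1$ is symmetric, and it is positive semidefinite if $F$ is convex. Letting $\eps\to0$ in $\det\nabla^2F_\eps=\det A\,\det\nabla^2g_\eps$ completes the proof of (i) and (ii).

Under the assumptions of (iii), suppose $A\neq0$. By (i), $A^Te=\xi e$ for some $\xi<0$ and $e\neq0$. Then $\partial_eF=\xi\,\partial_eg+c\cdot e$, so $F$ is concave on the lines of direction $e$. Being bounded below, it is constant on them. Thus $g$ is affine on these lines, a contradiction. So $A=0$, and the affine function $F$ must be constant.
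\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:liouville}]
We argue by induction on $m$.

\emph{Step 1: continuation in $t$.} The set of real $t$ for which $f+tg$ is convex is an interval $[t_0,\infty)$, with $-\infty<t_0\leq0$. By \eqref{eq:balanced}, we have $\Theta(g)=(p,b)_\#\rho$ and
\begin{equation}\label{eq:theta}
\Theta(f+tg)=h(t)\,(p,a+tb)_\#\rho
\end{equation}
for rational $t>0$. In particular $\MA(f+tg)=h(t)\MA(g)$. Therefore $h$ extends to a polynomial, by Lemma \ref{lem:poly}. Also, by Lemma \ref{lem:linear}(ii), the formula for $h$ will follow once we know that $f\in\mc E(g)$.

Integrate $\chi(p)\Phi(w)$ against both sides of \eqref{eq:theta}, with $\chi,\Phi$ as in Lemma \ref{lem:poly}. The right side is a polynomial in $t$. So is the left side for $t\geq t_0$, by that lemma applied to $f+t_0g$ and $g$. These test functions determine the two measures, so \eqref{eq:theta} holds for every $t\geq t_0$.

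For $t>t_0$, the function $f+tg$ is nondegenerate. Hence $h(t)>0$, and $a+tb\in\partial(f+tg)(p)$ holds $\rho$ almost everywhere. This inclusion passes to the limit $t\downarrow t_0$. Replacing $f$ by $f+t_0g$ and $a$ by $a+t_0b$, we may thus assume that $t_0=0$ and that \eqref{eq:theta} holds for all $t\geq0$.

\emph{Step 2: $f$ is degenerate.} Suppose not. Then $h(0)>0$. For $(p,a,b)\in\Gamma$ and any $q$, we have $G_f(q,a)=f(q)-f(p)-a\cdot(q-p)$, and similarly for $g$ and $f+g$. So $G_{f+g}(q,a+b)=G_f(q,a)+G_g(q,b)\geq G_f(q,a)$, and
\[
|\partial_r(f+g)(q)|=h(1)\,\rho\{G_{f+g}(q,a+b)\leq r\}\leq h(1)\,\rho\{G_f(q,a)\leq r\}=\frac{h(1)}{h(0)}|\partial_rf(q)|.
\]
Lemma \ref{lem:domination} now contradicts $t_0=0$.

Let $m'<m$ be the dimension of $\Dom(f^*)$. If $m'=0$, then $f$ is affine and we are done. This settles in particular the case $m=1$. Otherwise, subtract a linear function from $f$ and rotate the coordinates, so that $p=(p',p'')\in\R^{m'}\times\R^{m-m'}$ and $f$ is a nondegenerate function of $p'$ alone. On $\Gamma$ we write $a=(a',0)$ and $b=(b',y)$.

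\emph{Step 3: slicing.} Let $Y$ be the projection on $\R^{m-m'}$ of the interior of $\Dom(g^*)$. It is open and convex. For $y\in Y$, set
\[
g_y(p')=\inf_{p''}\{g(p',p'')-y\cdot p''\}.
\]
This is a finite convex function of $p'$ and a concave function of $y$. Directly from the definitions,
\[
g_y^*=g^*(\cdot,y),\qquad(f+tg_y)^*=(f+tg)^*(\cdot,ty)\quad(t>0).
\]
In particular $g_y$ is nondegenerate, and $(b',y)\in\partial g(p)$ implies $b'\in\partial g_y(p')$. By \eqref{eq:sum}, $(f+tg)^*(\cdot,ty)\equiv+\infty$ when $y\notin\overline Y$.

Disintegrate $\rho=\int\rho^b\,\ud\mc L_g(b)$ into probability measures. Let $\rho_y$ be the image of $\int\rho^{(b',y)}\ud\mc L_{g_y}(b')$ under the coordinates $(p',a',b')$. For almost every $y\in Y$, it is concentrated on $\{a'\in\partial f(p'),\ b'\in\partial g_y(p')\}$, and $b'_\#\rho_y=\mc L_{g_y}$. Testing \eqref{eq:balanced} against $\phi(w')\zeta(w''/t)$, with $\phi,\zeta\geq0$, gives
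\[
t^{m-m'}\int_Y\zeta(y)\int\phi\,\ud\mc L_{f+tg_y}\,\ud y=h(t)\int_Y\zeta(y)\int\phi(a'+tb')\,\ud\rho_y\,\ud y.
\]
Hence, for almost every $y$, the pair $(f,g_y)$ is balanced on $\R^{m'}$, with the numbers $t^{m'-m}h(t)$.

\emph{Step 4: gluing the slices.} By induction, for almost every $y$ we have $\nabla f=A_y\nabla g_y+c_y$, where the characteristic polynomial of $A_y$ does not depend on $y$. The matrix $A_y$ is invertible because $f$ is nondegenerate on $\R^{m'}$. Thus $g_y\in\mc E(f)$, with
\[
\nabla g_y=B_y\nabla f+d_y,\qquad\Tr B_y\text{ and }\Tr B_y^2\text{ independent of }y.
\]
This extends to every $y\in Y$, with $(B_y,d_y)$ continuous in $y$, because $\mc E(f)$ is finite dimensional and $y\mapsto g_y(p')$ is continuous.

For $y_0,y_1\in Y$, the function $g_{(y_0+y_1)/2}-\frac12(g_{y_0}+g_{y_1})$ is nonnegative. It belongs to $\mc E(f)$ and its matrix has trace zero. By Lemma \ref{lem:linear}(iii), $B_y$ and $d_y$ are affine in $y$. By Lemma \ref{lem:linear}(i), $\Tr B_y^2$ is the squared Hilbert-Schmidt norm of $\widetilde B_y$. An affine map of constant Euclidean norm on an open set is constant, so $B_y=B$ for all $y$. Writing $d_y=d+Jy$ with $J$ linear, we obtain
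\[
g_y(p')=F(p')+p'\cdot Jy-\gamma(y),\qquad\nabla F=B\nabla f+d,
\]
for some functions $F$ and $\gamma$. The supremum in $g=g^{**}$ may be restricted to the interior of $\Dom(g^*)$. Therefore
\[
g(p)=\sup_{y\in Y}\{g_y(p')+y\cdot p''\}=F(p')+\Psi(p''+J^Tp')
\]
for a finite convex function $\Psi$. It follows that, almost everywhere,
\[
\nabla_{p'}f=B^{-1}(\nabla_{p'}g-J\nabla_{p''}g-d),\qquad\nabla_{p''}f=0.
\]
So $f\in\mc E(g)$.
\end{proof}

\section{Asymptotically exposed families and their blow-ups}\label{sec:blowup}
Fix $m,N\geq1$. For $\ell=(w_1,\ldots,w_N)\in(\R^m)^N$ and $s\in(0,\infty)^N$, put $\ell(s)=\sum_is_iw_i$. For a set $E$ of such tuples, put $E(s)=\{\ell(s):\ell\in E\}$. In the application to pavings, $\ell$ represents a cell which is a graph over a simplex, and the $w_i$ are its values at the vertices. We write $\one=(1,\ldots,1)$.

A compact set $Q\subset(\R^m)^N$ is called \emph{asymptotically exposed} if there are a constant $\Lambda$, positive numbers $\eps_n\to0$, $\Lambda$-Lipschitz functions $u_1^n,\ldots,u_N^n\in\Conv(\R^m)$ and Borel maps $p_n:Q\to\R^m$ such that
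\begin{equation}\label{eq:exposed}
w_i\in\partial_{\eps_n}u_i^n(p_n(\ell))\quad\text{and}\quad\diam\partial_1u_i^n(p_n(\ell))\leq\eps_n\qquad\text{for all }\ell\in Q\text{ and all }i,n.
\end{equation}

\begin{theorem}\label{thm:core}
Let $Q$ be asymptotically exposed. For each $s\in(0,\infty)^N$, the map $\ell\mapsto\ell(s)$ is injective on $Q$, so that $\lambda_s(E)=|E(s)|$ defines a finite Borel measure on $Q$. There are Borel maps $A_i$ from $Q$ to the positive semidefinite symmetric matrices of size $m$, with $\sum_iA_i=\Id$, such that
\[
\lambda_s=\det\Big(\sum_is_iA_i\Big)\lambda_\one\qquad\text{for all }s\in(0,\infty)^N.
\]
\end{theorem}

A uniform perturbation of $u_i^n$ of size $\eps_n/2$ changes $G_{u_i^n}$ by at most $\eps_n$. In view of \eqref{eq:dilate}, we may therefore mollify the $u_i^n$ at the price of doubling $\eps_n$. Throughout this section we assume that they are smooth and, dropping the first terms, that $N\eps_n\leq1/2$. We set $u_s^n=\sum_is_iu_i^n$.

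\subsection{Comparison of the slice measures}

\begin{lemma}\label{lem:monotone}
The maps $\ell\mapsto\ell(s)$ are injective on $Q$. If $s_i'\leq s_i$ for all $i$, then $\lambda_{s'}\leq\lambda_s$. In particular
\[
(\min_is_i)^m\lambda_\one\leq\lambda_s\leq(\max_is_i)^m\lambda_\one.
\]
\end{lemma}
\begin{proof}
Let $\ell\in Q$, $q=p_n(\ell)$ and $G_i=G_{u_i^n}$. Suppose that $\ell(s)=\sum_is_iw_i'$, where $w_i'\in\partial_{\eps_n}u_i^n(p)$ for a common point $p$. Then
\[
\sum_is_i\big[G_i(q,w_i')+G_i(p,w_i)-G_i(q,w_i)-G_i(p,w_i')\big]=(p-q)\cdot\sum_is_i(w_i'-w_i)=0.
\]
So $s_iG_i(q,w_i')\leq2\eps_n\sum_js_j$. For $n$ larger than a threshold depending only on $s$, \eqref{eq:exposed} gives
\begin{equation}\label{eq:close}
\|w_i'-w_i\|\leq\eps_n\qquad\text{for all }i.
\end{equation}
Applied to a second element of $Q$ with the same value at $s$, this proves injectivity.

Let $E\subset Q$ be compact and $P=\{p:\nabla u_{s'}^n(p)\in E(s')\}$. The set $E(s')$ lies in $\Dom((u_{s'}^n)^*)$, whose interior is contained in the range of $\nabla u_{s'}^n$. Hence
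\[
|E(s')|=|\nabla u_{s'}^n(P)|=\int_P\det\nabla^2u_{s'}^n\leq\int_P\det\nabla^2u_s^n=|\nabla u_s^n(P)|.
\]
Apply \eqref{eq:close} at $s'$ with $w_i'=\nabla u_i^n(p)$. It shows that, for large $n$, the set $\nabla u_s^n(P)$ lies within distance $\eps_n\sum_is_i$ of the compact set $E(s)$. Letting $n\to\infty$ gives $\lambda_{s'}(E)\leq\lambda_s(E)$. The last assertion follows from $\lambda_{t\one}=t^m\lambda_\one$.
\end{proof}

If $\lambda_\one=0$, Theorem \ref{thm:core} is proved. From now on we assume $\lambda_\one\neq0$. All the functions $u_s^n$ are then nondegenerate. For $r\geq1$, consider the convex bodies
\[
S^n_{s,r}(\ell)=\partial_ru_s^n(p_n(\ell))\subset\mathbf B_s:=\Big(\Lambda\sum_is_i\Big)\mathbf B.
\]
For fixed $s$ and $r$, by \eqref{eq:dilate}, \eqref{eq:sum} and \eqref{eq:exposed}, they contain $\ell(s)$ for large $n$ and their diameters tend to $0$, uniformly in $\ell$.

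\subsection{Density and growth of sections}
We have no control on the shapes of these bodies. At a fixed height, however, two sections whose inner parts meet have comparable shapes. To express this, let $u\in\Conv(\R^m)$ be nondegenerate. For $y\in\Dom(u^*)$, define the closed symmetric convex set
\[
M_r(y)=\{z:u^*(y+z)+u^*(y-z)-2u^*(y)\leq r\},
\]
which plays the role of a Macbeath region. For a convex body $S$, put $S^\theta=\{y:y+\theta(S-S)\subset S\}$.

\begin{lemma}\label{lem:macbeath}
Let $S=\partial_ru(p)$ with $r>0$, and let $0<\theta<1/(m+1)$. Then $|S^\theta|\geq(1-(m+1)\theta)^m|S|$. For $y\in S^\theta$, the following holds.
\begin{enumerate}
\item $\theta(S-S)\subset M_{2r}(y)\subset2(S-S)$. In particular $S\subset y+\theta^{-1}M_{2r}(y)$ and $|S|\geq(\theta/2)^m|M_{2r}(y)|$.
\item If $y\in\partial u(q)$, then $G_u(q,\cdot)\leq r(1+1/\theta)$ on $S$.
\end{enumerate}
\end{lemma}
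\begin{proof}
The centroid $o$ of $S$ satisfies $o-S\subset m(S-o)$, so $S-S\subset(m+1)(S-o)$. With $\tau=(m+1)\theta$, this gives $(1-\tau)S+\tau o\subset S^\theta$, and the volume bound follows.

The functions $u^*$ and $G_u(p,\cdot)$ have the same second differences. If $z\in\theta(S-S)$, then $y\pm z\in S$, so $z\in M_{2r}(y)$. If $z\in M_{2r}(y)$, then $y\pm z\in\partial_{4r}u(p)$, so $2z\in4(S-S)$ by \eqref{eq:dilate}. This proves (i).

For $x\in S$, one has
\[
0\leq G_u(q,x)=G_u(p,x)-G_u(p,y)+(p-q)\cdot(x-y)\leq r+(p-q)\cdot(x-y).
\]
At the point $y-\theta(x-y)\in S$, this inequality gives $(p-q)\cdot(x-y)\leq r/\theta$. Item (ii) follows.
\end{proof}

The first consequence is a Lebesgue differentiation theorem in the mean.

\begin{lemma}\label{lem:density}
For all $s\in(0,\infty)^N$, $r\geq1$ and every bounded Borel function $\phi$ on $\R^m$,
\[
\lim_{n\to\infty}\int_Q\frac1{|S^n_{s,r}(\ell)|}\int_{S^n_{s,r}(\ell)}|\phi(y)-\phi(\ell(s))|\,\ud y\,\ud\lambda_s(\ell)=0.
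\]
\end{lemma}
\begin{proof}
Write $S(\ell)=S^n_{s,r}(\ell)$, with $n$ so large that $\ell(s)\in S(\ell)$. If $y\in S(\ell)^\theta$, then $\ell(s)\in y+\theta^{-1}M_{2r}(y)$. By the definition of $\lambda_s$ and Lemma \ref{lem:macbeath}(i), we get for every $y$
\[
\int_{\{\ell\,:\,y\in S(\ell)^\theta\}}\frac{\ud\lambda_s(\ell)}{|S(\ell)|}\leq(2/\theta^2)^m.
\]
The lemma is clear for continuous functions, since the diameters tend to $0$. Assume $|\phi|\leq1$, and let $\tilde\phi$ be continuous with $|\tilde\phi|\leq1$. Split $S(\ell)$ into $S(\ell)^\theta$ and its complement. The upper limit in the statement is then at most
\[
2m(m+1)\theta\,\lambda_s(Q)+\big(1+(2/\theta^2)^m\big)\|\phi-\tilde\phi\|_{L^1(\mathbf B_s)}.
\]
Let $\tilde\phi\to\phi$ in $L^1(\mathbf B_s)$, and then let $\theta\to0$.
\end{proof}

The second consequence is that most sections grow at most like the square root of their height. This will ensure that the blow-up limits are finite on the whole space, as Theorem \ref{thm:liouville} requires. We write $M^n_r$ for the sets $M_r$ associated with $u^n_\one$.

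\begin{lemma}\label{lem:growth}
There is a constant $c_0$, depending only on $m$, $N$ and $\Lambda$, such that for all $n$, all $R\geq1$ and all $\tau>0$,
\[
\lambda_\one\big\{\ell:\ \tau\big(S^n_{\one,R}(\ell)-S^n_{\one,R}(\ell)\big)\not\subset M^n_1(\ell(\one))\big\}\leq c_0\,\tau\sqrt R.
\]
\end{lemma}
\begin{proof}
We begin with a one-dimensional fact. If $\psi:\R\to[0,+\infty]$ is convex, lower semicontinuous and has bounded domain, and if $\eta\geq1$, then
\begin{equation}\label{eq:1d}
|\{t:\psi(t)\leq\eta^2,\ \psi(t+1)+\psi(t-1)-2\psi(t)>1\}|\leq6\eta.
\end{equation}
Indeed, let $[t_-,t_+]=\{\psi\leq\eta^2\}$. The function $\psi$ is $\eta$-Lipschitz on $[t_-+\eta,t_+-\eta]$. The integral of the second difference over $[t_-+\eta+1,t_+-\eta-1]$ therefore telescopes to at most $2\eta$. The rest of $[t_-,t_+]$ has length at most $4\eta$. Markov's inequality gives \eqref{eq:1d}.

Write $u=u^n_\one$, $S(\ell)=S^n_{\one,R}(\ell)$, $\theta=1/(2m+2)$ and $\eta^2=R(1+1/\theta)$. Let $\mc B$ be the set in the statement, and let $\mc B_y=\{\ell\in\mc B:y\in S(\ell)^\theta\}$. Fix $y$ such that $\mc B_y\neq\emptyset$. Then $y$ is interior to $\Dom(u^*)$, so $y\in\partial u(q)$ for some $q$. Choose $z_1,\ldots,z_m\in M^n_{2R}(y)$ maximizing $\delta=|\det(z_1,\ldots,z_m)|$. Then
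\[
M^n_{2R}(y)\subset P:=\sum_j[-1,1]z_j\subset m\,\mathrm{conv}\{\pm z_j\},\qquad|M^n_{2R}(y)|\geq2^m\delta/m!\,.
\]
Let $\ell\in\mc B_y$ and $x=\ell(\one)\in S(\ell)$. By Lemma \ref{lem:macbeath}, we have $S(\ell)-S(\ell)\subset\theta^{-1}P$, and hence
\[
x\in y+\theta^{-1}P,\qquad G_u(q,x)\leq\eta^2,\qquad(m\tau/\theta)z_j\notin M^n_1(x)\text{ for some }j.
\]
Apply \eqref{eq:1d} to $G_u(q,\cdot)$ on the lines of direction $z_j$, with unit step $(m\tau/\theta)z_j$. By Fubini's theorem,
\[
\lambda_\one(\mc B_y)\leq m\cdot6\eta\,\frac{m\tau}{\theta}\Big(\frac2\theta\Big)^{m-1}\delta.
\]
On the other hand, $|S(\ell)|\geq\theta^m\delta/m!$ for $\ell\in\mc B_y$. Thus $\int_{\mc B_y}|S(\ell)|^{-1}\ud\lambda_\one\leq c_1\tau\sqrt R$, where $c_1$ depends only on $m$. Integrate over $y\in\mathbf B_\one$. Since $|S(\ell)^\theta|\geq2^{-m}|S(\ell)|$, we get $2^{-m}\lambda_\one(\mc B)\leq c_1\tau\sqrt R\,|\mathbf B_\one|$.
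\end{proof}

\subsection{The blow-up argument}

\begin{proof}[Proof of Theorem \ref{thm:core}]
For rational $s$, let $h_s$ be a Borel density of $\lambda_s$ with respect to $\lambda_\one$. By Lemma \ref{lem:monotone}, we can take it bounded and bounded away from $0$, with $h_\one=1$. The image of $\lambda_\one$ under $\ell\mapsto\ell(s)$ has a bounded density $\phi_s$, given by $\phi_s(\ell(s))=1/h_s(\ell)$ and by $\phi_s=0$ outside $Q(s)$.

\emph{Step 1: choice of the base point.} By Lemma \ref{lem:density}, we may pass to a subsequence along which, for $\lambda_\one$ almost every $\ell$,
\begin{equation}\label{eq:good1}
\frac1{|S^n_{s,r}(\ell)|}\int_{S^n_{s,r}(\ell)}\Big|\phi_s-\frac1{h_s(\ell)}\Big|\longrightarrow0\qquad\text{for all rational }s\text{ and all integers }r\geq1.
\end{equation}
Let $J_n(\ell)$ be the sum of the integers $j\geq1$ for which the inclusion
\begin{equation}\label{eq:good2}
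S^n_{\one,2^j}(\ell)-S^n_{\one,2^j}(\ell)\subset2^{2j/3}M^n_1(\ell(\one))
\end{equation}
fails. Lemma \ref{lem:growth} gives $\int J_n\,\ud\lambda_\one\leq c_0\sum_jj2^{-j/6}$. By Fatou's lemma, $\liminf_nJ_n<\infty$ almost everywhere.

Fix $\bar\ell=(\bar w_1,\ldots,\bar w_N)$ satisfying \eqref{eq:good1} and $\liminf_nJ_n(\bar\ell)<\infty$. Pass to a further subsequence along which \eqref{eq:good2} holds at $\bar\ell$ for all $j\geq j_0$, with $j_0$ independent of $n$. Write $h(s)=h_s(\bar\ell)$ and $\bar p_n=p_n(\bar\ell)$.

\emph{Step 2: the limit functions.} By \eqref{eq:good2}, the bounded set $M^n_1(\bar\ell(\one))$ is a symmetric convex body. John's theorem gives invertible matrices $T_n$ with $\mathbf B\subset T_nM^n_1(\bar\ell(\one))\subset\sqrt m\,\mathbf B$. Define
\[
v_i^n(\xi)=u_i^n(\bar p_n+T_n^T\xi)-u_i^n(\bar p_n)-\bar w_i\cdot T_n^T\xi,\qquad v_s^n=\sum_is_iv_i^n.
\]
Then $v_i^n(0)=0$, $v_i^n\geq-\eps_n$ and $(v_s^n)^*\geq0$. Moreover
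\begin{equation}\label{eq:rescaled}
\{(v_s^n)^*\leq r\}=T_n\big(S^n_{s,r}(\bar\ell)-\bar\ell(s)\big).
\end{equation}
By \eqref{eq:good2}, there is a constant $c_2$, independent of $n$, such that $\|z\|\leq c_2(1+(v^n_\one)^*(z))^{2/3}$ for all $z$. Hence $v^n_\one(\xi)\leq c_3(1+\|\xi\|^3)$. After an extraction, $v_i^n\to v_i$ locally uniformly, with $v_i\in\Conv(\R^m)$. Also, for fixed $s$ and $r$, the sets \eqref{eq:rescaled} are uniformly bounded.

Put $v_s=\sum_is_iv_i$. The choice of $T_n$ gives $(v^n_\one)^*\leq1+2N\eps_n\leq2$ on $\mathbf B$. So $v_\one(\xi)\geq\|\xi\|-2$, and $v_\one$ is nondegenerate.

\emph{Step 3: the limit measure.} Let $\rho_n$ be the image of $|\det T_n|\,\lambda_\one$ under
\[
\ell\longmapsto(\xi,z_1,\ldots,z_N),\qquad\xi=(T_n^T)^{-1}(p_n(\ell)-\bar p_n),\quad z_i=T_n(w_i-\bar w_i).
\]
It is concentrated on the set where $z_i\in\partial_{\eps_n}v_i^n(\xi)$ for all $i$. Its image under $z(s)=\sum_is_iz_i$ has the density $\phi_s^n(z)=\phi_s(\bar\ell(s)+T_n^{-1}z)$. When $\xi$ stays in a compact set, the $z_i$ are bounded uniformly in $n$, and so is the mass of $\rho_n$, since $\phi^n_\one\leq1$. After an extraction, $\rho_n$ converges vaguely to a measure $\rho$, concentrated on the set where $z_i\in\partial v_i(\xi)$ for all $i$. We claim that
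\begin{equation}\label{eq:limit}
\mc L_{v_s}=h(s)\,z(s)_\#\rho\qquad\text{for all rational }s.
\end{equation}

By \eqref{eq:good1} and \eqref{eq:rescaled}, for each $r$, the integral of $|\phi_s^n-1/h(s)|$ over $\{(v_s^n)^*\leq r\}$ tends to $0$. Let $\chi,\Phi\in C_c(\R^m)$ with $0\leq\chi\leq1$ and $\Phi\geq0$. The inequality
\[
(v_s^n)^*(z(s))\leq\xi\cdot z(s)-v_s^n(\xi)+\eps_n\sum_is_i
\]
holds $\rho_n$ almost everywhere, and its right side is bounded by a fixed $r$ where $\chi(\xi)\neq0$. Hence
\begin{equation}\label{eq:upper}
\int\chi(\xi)\Phi(z(s))\,\ud\rho=\lim_n\int\chi(\xi)\Phi(z(s))\,\ud\rho_n\leq\frac1{h(s)}\int\Phi.
\end{equation}
Since $z(s)\in\Dom(v_s^*)$ holds $\rho$ almost everywhere, this shows that $h(s)\,z(s)_\#\rho\leq\mc L_{v_s}$.

Suppose now that the support $K$ of $\Phi$ lies in the interior of $\Dom(v_s^*)$. There are $\delta,r>0$ such that $(v_s^n)^*\leq r$ on $K+\delta\mathbf B$ for large $n$. If $z\in K\cap\partial_1v_s^n(\xi)$ and $e$ is a unit vector, then
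\[
0\leq G_{v_s^n}(\xi,z+\delta e)\leq1+r-\delta\,\xi\cdot e,
\]
so $\|\xi\|\leq(1+r)/\delta$. Take $\chi=1$ on this ball. For large $n$, the integral against $\rho_n$ in \eqref{eq:upper} then equals $\int\Phi\phi_s^n$, which tends to $h(s)^{-1}\int\Phi$. This gives the reverse inequality and proves \eqref{eq:limit}.

\emph{Step 4: conclusion.} Let $e_i$ be the $i$-th basis vector of $\R^N$. Applied to $s=\one$ and $s=e_i+t\one$, identity \eqref{eq:limit} says that $(v_i,v_\one)$ is a balanced pair. By Theorem \ref{thm:liouville}, $v_i\in\mc E(v_\one)$ for every $i$. By Lemma \ref{lem:linear}, a single change of basis turns the corresponding matrices into positive semidefinite symmetric matrices $A_i$, with $\sum_iA_i=\Id$ and
\[
\MA(v_s)=\det\Big(\sum_is_iA_i\Big)\MA(v_\one).
\]
But \eqref{eq:limit} also gives $\MA(v_s)=h(s)\,\xi_\#\rho=h(s)\MA(v_\one)$, and $\MA(v_\one)\neq0$. Hence $h_s(\bar\ell)=\det(\sum_is_iA_i)$ for all rational $s$.

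This holds for $\lambda_\one$ almost every $\bar\ell$. The admissible tuples $(A_i)$ form a compact set, which is mapped continuously to the sequences $(\det\sum_is_iA_i)_{s\text{ rational}}$. So the $A_i$ can be chosen as Borel functions of $\bar\ell$. Finally, the monotonicity in Lemma \ref{lem:monotone} extends the formula from rational $s$ to all $s$.
\end{proof}

\section{Application to convex pavings and to mixed Monge-Amp\`ere measures}\label{sec:appl}

\subsection{The irreducible paving}
We first derive from duality a sequence of convex functions that asymptotically exposes the components. Compare with \cite{OS,ST}.

\begin{lemma}\label{lem:separation}
Let $\alpha\leq_c\beta$ have finite first moments. There are functions $\psi_n\in\Conv(\R^d)$, affine functions $L_x^n$ with coefficients Borel in $x$, a $\sigma$-compact set $\Omega$ with $\alpha(\Omega)=1$, and a Borel function $n_0$ on $\Omega$, such that the following holds.
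\begin{enumerate}
\item For $x\in\Omega$ and $n\geq n_0(x)$, one has $\psi_n-L_x^n\geq n\dist(\cdot,I(x))$ on $\R^d$.
\item For $x\in\Omega$, one has $\psi_n-L_x^n\to0$ pointwise on $I(x)$.
\item For each $k$, the set $\mc R_k=\{(x,y):x\in\Omega,\ \dim I(x)=k,\ y\in I(x)\}$ is $\sigma$-compact.
\end{enumerate}
The set $\Omega$ can be chosen inside any given set of full $\alpha$-measure.
\end{lemma}
\begin{proof}
By Lusin's theorem, there are increasing compact sets $K_n$, with $\alpha(K_n)\to1$, on which $x\mapsto(\overline{I(x)},\dim I(x))$ is continuous. Let $c_n(x,y)=n\dist(y,I(x))$ for $x\in K_n$, and $c_n(x,y)=0$ otherwise. This cost is upper semicontinuous, convex in $y$, and at most $n\|y-x\|$. Its integral vanishes for every martingale coupling. By \eqref{eq:duality}, there are $g_n$ and $L_x^n(y)=a_n(x)+\gamma_n(x)\cdot(y-x)$ with
\[
L_x^n+c_n(x,\cdot)\leq g_n,\qquad\int g_n\,\ud\beta-\int a_n\,\ud\alpha\leq2^{-n}.
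\]
The function $\psi_n=\sup_x\{L_x^n+c_n(x,\cdot)\}$ is convex and at most $g_n$, hence finite. Item (i) holds on $\bigcup_nK_n$, with $n_0(x)=\min\{n:x\in K_n\}$.

Since $\hat\pi$ is a martingale coupling, $\int(\psi_n-L_x^n)(y)\,\ud\hat\pi(x,y)\leq2^{-n}$. So, for $\alpha$ almost every $x$, the nonnegative convex function $\sum_n(\psi_n-L_x^n)$ is finite $\hat\pi_x$ almost everywhere. The set of points of $\overline{I(x)}$ where it is finite is then convex and dense in $\overline{I(x)}$. It therefore contains $I(x)$. This gives (ii) for almost every $x$.

Take for $\Omega$ a countable union, of full measure, of compact sets $K$ of such points, each contained in some $K_n$ and with $\dim I$ constant on $K$. The set $\{(x,y):x\in K,\ y\in\overline{I(x)}\}$ is closed, and $I(x)=\bigcup_{j\geq1}\big(x+(1-1/j)(\overline{I(x)}-x)\big)$. Item (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
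Let $U=\bigcup_{x\in\Omega}I(x)$. By Lemma \ref{lem:separation}(iii), $U$ is $\sigma$-compact, and there is a Borel map $y\mapsto x(y)\in\Omega$ on $U$ with $y\in I(x(y))$. So the components form a convex paving of $U$, and \eqref{eq:disint} applies. Formula \eqref{eq:det} is immediate for cells of dimension $0$ or $d$. Fix $1\leq k<d$, and put $m=d-k$ and $N=k+1$.

\emph{Step 1: charts.} A chart consists of a choice of $k$ coordinates, for which we write the points of $\R^d$ as $(t,w)\in\R^k\times\R^m$, and of a $k$-dimensional simplex $\Delta\subset\R^k$ with rational vertices $t_1,\ldots,t_N$. There are countably many charts. Fix one, and let $s(t)$ be the barycentric coordinates of $t$.

Let $Q_\Delta$ be the set of $\ell=(w_1,\ldots,w_N)$ such that the points $(t_i,w_i)$ lie in a common $k$-dimensional cell $C_\ell\subset U$. It is $\sigma$-compact, and $\ell\mapsto C_\ell$ is injective. The continuous map $(t,\ell)\mapsto(t,\ell(s(t)))$ is injective on $\mathrm{int}(\Delta)\times Q_\Delta$, and hence is a Borel isomorphism onto its image $V$. Let $\varpi$ be the image on $Q_\Delta$ of a finite measure equivalent to $\mc L^d|_V$.

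Put $x_\ell=x(t_1,w_1)$ and $E_\ell^n=\psi_n-L^n_{x_\ell}$. By Egorov's theorem, $\varpi$ almost all of $Q_\Delta$ is covered by countably many disjoint compact sets $Q$ on which $n_0(x_\ell)$ is bounded and
\[
\delta_n:=\sup_{\ell\in Q}\max_iE_\ell^n(t_i,w_i)\longrightarrow0.
\]

\emph{Step 2: each such $Q$ is asymptotically exposed.} Choose $\Lambda$ with $\|w_i\|\leq\Lambda$ on $Q$, and define
\[
u_i^n(p)=\max_{\|w\|\leq\Lambda}\{p\cdot w-\psi_n(t_i,w)\},\qquad p_n(\ell)=\nabla_wL^n_{x_\ell}.
\]
The functions $u_i^n$ are convex and $\Lambda$-Lipschitz. For $\|w\|\leq\Lambda$,
\[
G_{u_i^n}(p_n(\ell),w)=E_\ell^n(t_i,w)-\min_{\Lambda\mathbf B}E_\ell^n(t_i,\cdot),
\]
and for large $n$ the minimum belongs to $[0,\delta_n]$. Thus $w_i\in\partial_{\delta_n}u_i^n(p_n(\ell))$. If $w\in\partial_1u_i^n(p_n(\ell))$, Lemma \ref{lem:separation}(i) gives $n\dist((t_i,w),C_\ell)\leq1+\delta_n$. The cells $C_\ell$, $\ell\in Q$, lie in graphs of affine maps with uniformly bounded slopes. So $\|w-w_i\|=O(1/n)$ uniformly on $Q$, and \eqref{eq:exposed} holds for large $n$.

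\emph{Step 3: the conditional measures.} By Fubini's theorem and Theorem \ref{thm:core}, Lebesgue measure on the part of $V$ corresponding to $Q$ is
\[
\ud\lambda_{s(t)}(\ell)\,\ud t=\det\Big(\sum_is_i(t)A_i(\ell)\Big)\,\ud t\,\ud\lambda_\one(\ell).
\]
The matrix in this formula is affine in $t$ and positive definite on $\mathrm{int}(\Delta)$. Moreover, $\ud t$ is a constant multiple of $\mc H^k$ on $C_\ell$. By uniqueness of disintegration, $\mathfrak q$ almost every $k$-dimensional cell $C$ therefore has the following property, in all charts where its projection contains $\Delta$: above $\mathrm{int}(\Delta)$, the measure $\sigma_C$ is a nonnegative multiple of $\det A\,\mc H^k$, for an affine family $A$ of symmetric matrices that is positive definite there.

Fix such a cell, and a coordinate projection that is injective on it. The image of $C$ is open and connected, and it is covered by the interiors of the rational simplices that it contains. The density of $\sigma_C$ is thus locally a polynomial, hence equal to a single polynomial $h$ on $C$. Since $\sigma_C\neq0$, none of the multiples above vanishes, and so $h>0$ on $C$. Take the affine family $A$ of one chart and extend it to $C$. Its determinant is a positive multiple of $h$, so it does not vanish on $C$. By connectedness, $A$ is positive definite on all of $C$.
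\end{proof}

\subsection{The paving of a convex function}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We may assume that $\Dom(f)$ has nonempty interior. Let $\alpha$ be a probability measure equivalent to Lebesgue measure on $\Dom(f)$, with $\int(\|x\|+|f|)\,\ud\alpha<\infty$. We realize $D_f$ as an irreducible paving with first marginal $\alpha$.

The set $\{(x,y):y\in D_f(x)\}$ is Borel. Indeed, $y\in D_f(x)$ means that $f$ is finite and affine on the segment $[x-\eps(y-x),y+\eps(y-x)]$ for some rational $\eps>0$, and this can be tested at its endpoints and midpoint. By measurable selection, there are $\alpha$-measurable maps $y_j$ and $\eps_j>0$ such that the points $y_j(x)$ are dense in $D_f(x)$, and such that $y_j'(x)=x-\eps_j(x)(y_j(x)-x)\in D_f(x)$.

Let $\pi_x$ be a mixture, with positive measurable weights, of $\delta_x$ and of the laws on $\{y_j(x),y_j'(x)\}$ with barycenter $x$. Choose the weights so that $\int\|y-x\|\,\ud\pi_x\leq1$. Then $\beta=\int\pi_x\,\ud\alpha$ has a finite first moment and $\alpha\leq_c\beta$. Since $f$ is affine on each cell and has an affine minorant, $\int f\,\ud\beta=\int f\,\ud\alpha$.

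According to \cite[Proposition 5(i)]{GLS}, this equality forces every martingale kernel from $\alpha$ to $\beta$ to be concentrated on $\overline{D_f(x)}$ for $\alpha$ almost every $x$. So $\overline{I(x)}\subset\overline{D_f(x)}$. The kernel $\pi_x$ gives the reverse inclusion. Thus $I(x)=D_f(x)$ on a set of full $\alpha$-measure. We apply the proof of (i) with $\Omega$ inside this set.
\end{proof}

\subsection{Mixed Monge-Amp\`ere measures and mixed area measures}

\begin{proof}[Proof of Theorem \ref{thm:MA}]
Write $u_s=\sum_is_iu_i$. Since $\MA(u_s)\leq(\max_is_i)^m\MA(u_\one)$, it suffices by inner regularity to work on a compact set $E\subset\mc D$. Replace each $u_i$ by its infimal convolution with $\Lambda\|\cdot\|$, for large $\Lambda$. This makes it $\Lambda$-Lipschitz and does not change it near $E$.

The map $p\mapsto(\nabla u_i(p))_i$ is continuous on $E$. Let $Q$ be its image, and let $\ell\mapsto p(\ell)$ be a Borel right inverse. Set $u_i^n=nu_i(\cdot/n)$ and $p_n(\ell)=np(\ell)$. Then $w_i=\nabla u_i^n(p_n(\ell))$ and $\partial_1u_i^n(p_n(\ell))=\partial_{1/n}u_i(p(\ell))$. The diameters of these sets tend to $0$ uniformly. Indeed, if $q_j\to q$ in $E$ and $r_j\to0$, every cluster point of elements of $\partial_{r_j}u_i(q_j)$ lies in $\partial u_i(q)=\{\nabla u_i(q)\}$. So $Q$ is asymptotically exposed.

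For $s\in(0,\infty)^N$, we have $\partial u_s(E)=Q(s)$, and $\nabla u_s^*(\ell(s))=p(\ell)$ wherever $u_s^*$ is differentiable. Hence $\MA(u_s)|_E$ is the image of $\lambda_s$ under the injective map $\ell\mapsto p(\ell)$. Theorem \ref{thm:core} gives the formula for these $s$. The measure $\MA(u_s+tu_\one)$ is a polynomial in $t\geq0$ by Lemma \ref{lem:poly}, so the formula extends to $[0,\infty)^N$.
\end{proof}

Let $\mathsf S(K)$ denote the surface area measure of a convex body $K\subset\R^{m+1}$, a measure on the unit sphere \cite{Sch}.

\begin{corollary}\label{cor:bodies}
Let $K_1,\ldots,K_N\subset\R^{m+1}$ be strictly convex bodies. There are Borel fields $A_i$ of positive semidefinite symmetric matrices of size $m$ on the sphere such that
\[
\mathsf S\Big(\sum_is_iK_i\Big)=\det\Big(\sum_is_iA_i\Big)\,\mathsf S\Big(\sum_iK_i\Big),\qquad s\in[0,\infty)^N.
\]
\end{corollary}
\begin{proof}
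Let $u_i(p)$ be the support function of $K_i$ at $(p,-1)$. It is differentiable by strict convexity. In the chart $p\mapsto(p,-1)/\sqrt{1+\|p\|^2}$ of the lower open hemisphere, one has $\mathsf S(\sum_is_iK_i)=\sqrt{1+\|p\|^2}\,\MA(\sum_is_iu_i)$. Apply Theorem \ref{thm:MA}, and cover the sphere by finitely many open hemispheres.
\end{proof}

Consequently, every homogeneous inequality between mixed discriminants of positive semidefinite matrices, such as Alexandrov's inequality, holds almost everywhere between the densities of the mixed area measures of strictly convex bodies. These measures may be singular.

\section{Realization of determinantal densities and examples}\label{sec:examples}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $m=d-k$ and extend $A$ affinely to $\R^k$. Define
\[
f(t,w)=\sup_{p\in\R^m}\Big\{p\cdot w-\frac12\,p\cdot A(t)p\Big\}\quad\text{for }t\in\overline O,
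\]
and $f=+\infty$ elsewhere. This function is convex and lower semicontinuous. On $O\times\R^m$ it equals $\frac12w\cdot A(t)^{-1}w$, and it is affine on each of the relatively open convex sets
\[
C_p=\{(t,A(t)p):t\in O\}.
\]
The cell of an interior point of $\Dom(f)$ lies in the interior of $\Dom(f)$, and $\nabla_wf=A(t)^{-1}w$ is constant on it. So the sets $C_p$ are exactly the cells contained in $O\times\R^m$. The change of variables $w=A(t)p$ turns Lebesgue measure into $\det A(t)\,\ud t\,\ud p$. Finally, the proof of Theorem \ref{thm:main}(ii) realizes this paving as an irreducible paving.
\end{proof}

We end with four examples.

\begin{itemize}
\item \emph{Concavity is not sufficient.} Take $d=4$ and $k=1$. The polynomial $h(t)=1+3t+3t^2$ has a concave cube root on $(0,\infty)$, since $3hh''\leq2(h')^2$ there. Its roots are not real. So no affine reparametrization of $h$ can be proportional to the conditional density on a non-negligible family of one-dimensional cells.

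\item \emph{Real roots are not sufficient.} Take $d=5$ and $k=3$. On the unit ball of $\R^3$, the polynomial $1-\|t\|^2$ has a concave square root, and it has real roots on every line meeting the ball. Its homogenization is a quadratic form of rank $4$, whereas the determinant on symmetric matrices of size $2$ has rank $3$. This polynomial is therefore excluded as well.

\item \emph{Theorem \ref{thm:MA} fails outside $\mc D$.} In $\R^3=\R^2\times\R$, let $u_1$ be the support function of the double cone $\{\|x'\|+|x_3|\leq1\}$, and let $u_2$ be that of the disc $\{\|x'\|\leq1,\ x_3=0\}$. Then $\MA(u_1+tu_2)$ is a Dirac mass at the origin with weight
\[
2\pi\int_0^1(r+t)^2\,\ud r=\frac{2\pi}3(1+3t+3t^2),
\]
which has no real root.

\item \emph{The directions of the components may be merely Borel.} Let $\vartheta:(0,1)\to\R$ be any bounded Borel function. Let $(T,V,W)$ be uniform on $(-1,1)\times(0,1)^2$, and let $T'\in\{-1,1\}$ satisfy $\esp(T'|T,V,W)=T$. Set
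\[
\alpha=\mathrm{Law}(T,V+T\vartheta(W),W),\qquad\beta=\mathrm{Law}(T',V+T'\vartheta(W),W).
\]
The measure $\alpha$ is absolutely continuous. Under any martingale coupling of $\alpha$ and $\beta$, the third coordinate is a bounded martingale with equal marginals, so it does not move. The same argument then applies to $x_2-x_1\vartheta(x_3)$. The irreducible components are thus the segments $\{(t,v+t\vartheta(w),w):|t|<1\}$. Their directions depend on $w$ only measurably, while their conditional densities are constant, in agreement with Theorem \ref{thm:main}.
\end{itemize}

\end{document}
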